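# Oblivious Spanning Trees for Balanced Graph Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex-weighted graph can be divided into $k$ connected parts by choosing a spanning tree and partitioning that tree optimally. We ask how much is lost if the tree must be fixed before the weights and $k$ are known. For the objective of minimizing the heaviest part, we compute in polynomial time a tree that loses a factor of at most 39 on planar graphs and $\mathcal O(\sqrt n)$ on arbitrary graphs with $n$ vertices. The latter order is optimal. On every graph, the loss of our tree is at most quadratic in that of the best tree. A class closed under subgraphs allows a bounded loss if and only if it excludes a topological minor. For the objective of maximizing the lightest part with unrestricted weights, every tree loses $\Omega(n)$ already on some outerplanar graphs.

## 1 Introduction

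The *connected-vertex-partition problem* (CVP) asks for a partition of a vertex-weighted graph into $k$ connected parts of similar weight. In applications such as the division of a road network into districts, the graph rarely changes, whereas the workloads and the number of districts do.

Borndörfer, Elijazyfer, and Schwartz [BES19] approximate the min-max CVP within a factor $\Delta$ by cutting a spanning tree of maximum degree $\Delta$. Their tree depends neither on the weights nor on $k$, so it serves all instances on the same graph. This raises the question of how good such an *oblivious* tree can be. We call the worst ratio between the min-max optimum on the tree and on the graph the *distortion* of the tree, and write $\rho(G)$ for the least distortion of a spanning tree of $G$.

The degree does not answer this question. We exhibit outerplanar graphs whose unique minimum degree spanning tree has distortion $\Omega(\sqrt n)$, although another tree has distortion at most 3. We therefore introduce the *pair density* $\pi(G)$, which never exceeds $\Delta$, and prove that every connected graph satisfies
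$$\tfrac13\sqrt{\pi(G)}\;<\;\rho(G)\;\le\;11\,\pi(G)+6 .$$
Neither bound can be improved by more than a constant factor, and a tree meeting the upper bound can be found in polynomial time. Table 1 lists consequences. The degree bound can be as large as $n-1$ in each of these classes.

Table 1: Largest value of $\rho(G)$ among the connected graphs of a class (min-max objective, $t\ge4$).

| class | distortion |
|---|---|
| planar | at most $39$ |
| treewidth at most $t$ | $\Theta(t)$ |
| no $K_t$ minor | $\Theta(t\sqrt{\log t})$ |
| no subdivision of $K_t$ | $\Theta(t^2)$ |
| all graphs with $n$ vertices | $\Theta(\sqrt n)$ |

Section 2 contains the definitions and discusses earlier work. In Section 3 we give a local condition that implies small distortion, and construct a tree that satisfies it. Section 4 provides the lower bounds and derives Table 1. Section 5 treats the max-min objective.

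## 2 Problem formulation

**Problem formulation** Graphs are finite and simple, and $G=(V,E)$ denotes a connected graph with $n\ge2$ vertices. We identify components with their vertex sets. For $K\subseteq V$, the set $N(K)$ consists of the vertices outside $K$ that are adjacent to $K$ in $G$. A *connected partition* of a graph divides its vertex set into nonempty parts that induce connected subgraphs. In a connected graph, any $p\ge1$ disjoint connected sets can be extended to a connected partition with $p$ parts.

For weights $w:V\to\mathbb R_{\ge0}$, not all zero, and $k\in\mathbb N$, let $W^*(G,w,k)$ be the least possible weight of the heaviest part in a connected partition with at most $k$ parts. For a spanning tree $T$ of $G$ we put
$$\rho(G,T):=\sup_{w,k}\frac{W^*(T,w,k)}{W^*(G,w,k)},\qquad \rho(G):=\min_T\rho(G,T).$$
These numbers are at least 1. Since $W^*$ is continuous in $w$, they do not change if only positive weights are admitted.

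**Definition 1.** *A family of sets $(Z_i)_{i\in I}$ is* paired *if one can choose a two-element subset of each $Z_i$ such that no subset is chosen twice. A family of components of $G-S$ is paired if the family of their neighborhoods is. The* pair density *$\pi(G)$ is the least integer $c\ge1$ such that, for every $S\subseteq V$, every paired family of components of $G-S$ has at most $c|S|$ members.*

A subdivision is *proper* if every edge is subdivided at least once. Let $\sigma(G)$ be the maximum of $|E(H)|/|V(H)|$ over all graphs $H$ of which $G$ contains a proper subdivision. If $G$ has a spanning tree of maximum degree $\Delta$, then
$$\pi(G)\le\Delta,\qquad \pi(G)\le\big\lceil\sqrt{n/2}\,\big\rceil,\qquad \pi(G)\le\max\{1,\lceil\sigma(G)\rceil\}. \tag{1}$$
The first bound holds because $G-S$ has at most $\Delta|S|$ components for $S\neq\varnothing$. The second holds because a paired family has at most $\min\{n,|S|^2/2\}\le|S|\sqrt{n/2}$ members. For the third, join each chosen pair by a path through its component. This gives a proper subdivision of a graph on $S$ with one edge per member.

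**Related work** On trees, both versions of the CVP can be solved in linear time [Fre91]. On general graphs, Casel et al. [Cas+21] give 3-approximations, and Borndörfer et al. [Bor+21] give $(c-1)$-approximations for graphs without an induced $K_{1,c}$. These algorithms use the weights to decide which edges hold the parts together. They do not provide an oblivious tree, and we do not improve their ratios for a single given instance. The only earlier bound on the distortion that we know is $\rho(G,T)\le\Delta(T)$, which is implicit in [BES19].

Fixing a subgraph before the demand is known has been studied for other objectives, for example in the form of universal Steiner trees [Bus+23]. Closest to our setting are the semi-matching skeletons of Konrad and Rosén [KR13], see also [Ass+24]. These are subgraphs of a bipartite graph that approximately preserve the optimal server load for every set of clients. With one edge per client, the optimal factor there is $\Theta(\sqrt n)$. In that problem the parts are stars with prescribed centers, whereas ours are arbitrary connected sets and only their number is prescribed. Our $\Omega(\sqrt n)$ example, the subdivided clique, also underlies the lower bounds for oblivious routing in directed and node-capacitated networks [Aza+03; Haj+07].

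The pair density is a variant of the component count by which Win [Win89] bounds the degree of spanning trees. Our construction applies the algorithm of Fürer and Raghavachari [FR94] repeatedly, as Duan and Pettie [DP20] do for a different purpose. Matching outside vertices to pairs of their neighbors is a standard device for sparse graphs, see e.g. [Gaj+17].

## 3 Constructing an oblivious tree

In this section we prove the upper bound on $\rho(G)$. The idea is that a vertex may have any number of children, provided that almost all of their subtrees are cut off in $G$ by one common small set.

### 3.1 A general transfer scheme

For a rooted tree $T$, let $T_u$ be the set consisting of $u$ and its descendants.

**Definition 2.** *Let $b,e\ge1$. A rooted spanning tree $T$ of $G$ is* $(b,e)$-guarded *if every vertex $v$ lies in a set $B(v)$ of at most $b$ vertices such that $N(T_u)\subseteq B(v)$ for all but at most $e$ children $u$ of $v$.*

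A guarded tree inherits balanced partitions from $G$ in the following sense.

**Theorem 3.** *Let $T$ be a $(b,e)$-guarded spanning tree of $G$.*

*a) Let $w$ be a weight function and $0<\lambda\le\Lambda$. If $G$ has a connected partition with all weights in $[\lambda,\Lambda]$, then $T$ has a connected partition with all weights in $[\lambda,\;b\Lambda+(e+1)\lambda]$.*

*b) We have $\rho(G,T)\le b+e+1$.*

*Proof.*

a) We begin with the bottom-up rule used in [BES19]. Let $R_v$ consist of $v$ and the sets $R_u$ of all open children $u$ of $v$, where a vertex $u$ is *open* if $w(R_u)<\lambda$ and *closed* otherwise. The sets $R_v$ of the closed vertices, together with $R_r$ if the root $r$ is open, form a connected partition of $T$.

Call $R_u$ *movable* if $u$ is open and $w(T_u)\ge\lambda$. In this case $R_u\ne T_u$, so some closed vertex has its parent in $R_u$. If $r$ is open, then $R_r$ is movable because $w(V)\ge\lambda$.

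For each closed vertex $v$, remove from $R_v$ movable sets $R_u$ of children $u$ of $v$, one at a time, as long as this is possible without the weight dropping below $\lambda$. The remainder $Q_v$ is connected in $T$ and contains $v$. We claim that
$$\lambda\le w(Q_v)\le b\Lambda+e\lambda .$$
If a movable set of a child remains, then $w(Q_v)<2\lambda$ and the claim holds. Otherwise, $Q_v$ consists of $v$ and entire subtrees $T_u$ of weight less than $\lambda$. Those with $N(T_u)\not\subseteq B(v)$ weigh at most $e\lambda$ in total. Consider any other such $T_u$. A part of the given partition of $G$ is too heavy to be contained in $T_u$, so if it meets $T_u$, it also meets $B(v)$. At most $b$ parts meet $B(v)$. They cover $v$ and all these subtrees, which proves the claim.

Finally, add each removed set, and $R_r$ if $r$ is open, to $Q_z$ for a closed vertex $z$ whose parent lies in that set. The added sets are disjoint, so each $Q_z$ receives at most one of them. It stays connected and gains weight less than $\lambda$.

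b) Take an optimal partition for $(G,w,k)$ and let $\Lambda:=W^*(G,w,k)$. Increase the weight of one vertex in each part until every part weighs exactly $\Lambda$. The total weight is then at most $k\Lambda$. By a) with $\lambda=\Lambda$, the tree has a connected partition with increased weights in $[\Lambda,(b+e+1)\Lambda]$. It has at most $k$ parts, and the upper bound also holds for $w$. □

### 3.2 A tree of distortion $11\pi(G)+6$

Fix an integer $c\ge\pi(G)$. The tree is built in two steps. First we repeatedly remove a set that has few neighbors and can be spanned with small degree, where paths through removed vertices count as edges. Then we reassemble these sets using edges of $G$. Both steps rely on the following lemma.

**Lemma 4.** *Let $d\in\mathbb N$ and let $(Z_i)_{i\in I}$ be a finite family of nonempty finite sets such that $|J|\le d\,|\bigcup_{i\in J}Z_i|$ for every paired subfamily $(Z_i)_{i\in J}$. Then one can find in polynomial time a partition $I=I_0\,\dot\cup\,I_1$ and elements $f(i)\in Z_i$ such that $(Z_i)_{i\in I_0}$ is paired and, for every element $v$,*

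*i) at most $d$ indices $i\in I_0$ have $f(i)=v$,*

*ii) the union of the sets $Z_i$ with $i\in I_1$ and $f(i)=v$ has at most $2d+1$ elements.*

*Proof.* We first construct the partition and the values of $f$ on $I_1$, by induction on $|I|$. For $J\subseteq I$ let $P(J)$ be the set of pairs contained in some $Z_i$ with $i\in J$. Take a maximum matching between $I$ and $P(I)$, where $i$ may be matched to a pair in $Z_i$. If it covers $I$, put $I_0:=I$.

Otherwise, let $D$ consist of the unmatched indices and all indices reachable from them by alternating paths. As there is no augmenting path, every pair in $P(D)$ is matched to an index in $D$. Hence $I\setminus D$ is matched to pairs outside $P(D)$. Moreover, the partners of $P(D)$ form a paired subfamily, so $|P(D)|\le d|A|$ for the nonempty set $A:=\bigcup_{i\in D}Z_i$.

The graph $(A,P(D))$ therefore has a vertex $v$ of degree at most $2d$. Put $D_v:=\{i\in D: v\in Z_i\}$ into $I_1$ and set $f(i):=v$ on $D_v$. The corresponding sets lie in the closed neighborhood of $v$, which gives ii) for $v$. Now apply the induction hypothesis to $D\setminus D_v$. None of these sets contains $v$, so no further index of $I_1$ is mapped to $v$. The paired subfamily obtained by induction uses only pairs in $P(D)$, so it remains paired when $I\setminus D$ is added. This union is $I_0$.

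Every subfamily of $(Z_i)_{i\in I_0}$ is paired. Thus Hall's theorem, with $d$ copies of each element, defines $f$ on $I_0$ in accordance with i). □

For $\varnothing\ne U\subseteq V$, the *torso* $G\langle U\rangle$ is the graph on $U$ in which two vertices are adjacent if $G$ joins them by a path without inner vertices in $U$. A path of $G$ with both ends in $U$ yields a path of the torso, and a path of the torso yields a walk of $G$, in both cases through the same vertices of $U$. Hence the torso is connected, and we have the following correspondence.

(T) If $S\subseteq U$ and $L$ is a component of $G\langle U\rangle-S$, then $L$ lies in a component $K$ of $G-S$ with $K\cap U=L$. The set $N(K)$ equals the neighborhood of $L$ in $G\langle U\rangle$.

We also use the following result of Fürer and Raghavachari [FR94]. Given a connected graph $H$, one can compute in polynomial time a spanning tree $F$, of maximum degree $\Delta$ say, and a nonempty set $S$ of vertices of degree at least $\Delta-1$ in $F$, such that no edge of $H$ joins two components of $F-S$. Since $F[S]$ has at most $|S|-1$ edges, the number of components of $H-S$ is at least
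$$\sum_{v\in S}\deg_F(v)-2|S|+2\;\ge\;(\Delta-3)|S|+2. \tag{2}$$

**Lemma 5.** *For every nonempty $U\subseteq V$ one can find in polynomial time a tree in $G\langle U\rangle$ of maximum degree at most $c+2$ whose vertex set has at most $2c+1$ neighbors in $G\langle U\rangle$.*

*Proof.* We maintain a set $S$ such that $G\langle U\rangle-S$ has more than $c|S|$ components, starting with $S=\varnothing$. Run the algorithm of [FR94] on each component. If for some component it returns a tree of degree at least $c+3$ and a set $S'$, add $S'$ to $S$ and repeat. By (2), the number of components grows by more than $c|S'|$, so the invariant is preserved. After at most $n$ repetitions, every component has a spanning tree of degree at most $c+2$.

If $S=\varnothing$, the tree spanning $U$ is as required. Otherwise, (T) provides more than $c|S|$ components of $G-S$, whose neighborhoods $Z_i$ are nonempty and agree with those in the torso. Lemma 4 applies to these sets with $d=c$, because the components indexed by any set $J$ are also components of $G-\bigcup_{i\in J}Z_i$. The whole family is too large to be paired. Hence $I_1\neq\varnothing$, and by ii) some $Z_i$ has at most $2c+1$ elements. We return the tree of the corresponding component. □

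Algorithm 1 applies this lemma until no vertex is left. Its subroutine Connect is described below.

**Algorithm 1:** ObliviousTree$(G,c)$

**Input:** connected graph $G$, integer $c\ge\pi(G)$
**Output:** rooted spanning tree of $G$

1. $V_1\leftarrow V$; $\;m\leftarrow0$
2. **while** $V_{m+1}\ne\varnothing$ **do**
3. &emsp; $m\leftarrow m+1$
4. &emsp; $F_m\leftarrow$ tree in $G\langle V_m\rangle$ given by Lemma 5
5. &emsp; $L_m\leftarrow V(F_m)$; $\;X_m\leftarrow$ neighborhood of $L_m$ in $G\langle V_m\rangle$
6. &emsp; $V_{m+1}\leftarrow V_m\setminus L_m$
7. $E'\leftarrow$ Connect$(m,\varnothing)$
8. **return** any spanning tree of $(V,E')$, rooted at a vertex of $L_m$

By (T) with $U=V_j$ and $S=V_{j+1}$, the set $L_j$ lies in a component $K_j$ of $G-V_{j+1}$, and
$$K_j\cap V_j=L_j,\qquad N(K_j)=X_j,\qquad |X_j|\le2c+1 .$$
In particular, $K_m=V$. We call $i<j$ a *subindex* of $j$ if $K_i$ is a component of $G[K_j\setminus L_j]$.

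**Lemma 6.** *The following statements hold for every $j\le m$.*

*a) Every component of $G[K_j\setminus L_j]$ equals $K_i$ for a subindex $i$ of $j$. It satisfies $X_i\subseteq L_j\cup X_j$ and $X_i\cap L_j\ne\varnothing$.*

*b) If $xy\notin E$ is an edge of $G\langle V_j\rangle$ with $y\in L_j$, then $x,y\in X_i$ for some subindex $i$ of $j$.*

*c) The sets $Z_i:=X_i\cap L_j$, where $i$ ranges over the subindices of $j$, satisfy the hypothesis of Lemma 4 with $d=2c$.*

*Proof.*

a) Such a component $C$ avoids $V_j$ and has $N(C)\subseteq L_j\cup X_j\subseteq V_j$. It has a neighbor in $L_j$ because $K_j$ is connected. Let $i<j$ be the largest index with $C\cap L_i\neq\varnothing$. Then $C$ avoids $V_{i+1}$ and $N(C)\subseteq V_{i+1}$, so $C=K_i$.

b) The edge $xy$ comes from a path of $G$ whose interior is nonempty and avoids $V_j$. This interior is connected and adjacent to $y$. Hence it lies in one component of $G[K_j\setminus L_j]$, and a) applies.

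c) Let $(Z_i)_{i\in J}$ be paired and let $A$ be its union. If $|A|\le2c$, then $|J|\le\binom{|A|}2\le c|A|$. Otherwise $|A|\ge|X_j|$. The sets $K_i$ with $i\in J$ form a paired family of components of $G-(A\cup X_j)$, so $|J|\le c(|A|+|X_j|)\le2c|A|$. □

Algorithm 2 connects $K_j$ and attaches prescribed neighbors to it. All of its steps are possible by Lemma 6.

**Algorithm 2:** Connect$(j,Y)$

**Input:** index $j\le m$, set $Y\subseteq X_j$
**Output:** set of edges of $G[K_j\cup Y]$

1. $F\leftarrow F_j$ together with one edge of $G\langle V_j\rangle$ from $y$ to $L_j$ for each $y\in Y$
2. $Y_i\leftarrow\varnothing$ for every subindex $i$ of $j$
3. **for** $xy\in E(F)\setminus E$ **do**
4. &emsp; choose one subindex $i$ with $x,y\in X_i$ and add $x,y$ to $Y_i$
5. $I\leftarrow$ set of subindices $i$ with $Y_i=\varnothing$
6. $(I_0,I_1,f)\leftarrow$ output of Lemma 4 for $(X_i\cap L_j)_{i\in I}$ and $d=2c$
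7. $Y_i\leftarrow\{f(i)\}$ for every $i\in I$
8. **return** the union of $E(F)\cap E$ and the sets Connect$(i,Y_i)$ for all subindices $i$ of $j$

**Proposition 7.** *The output of ObliviousTree$(G,c)$ is a $(6c+2,\,5c+3)$-guarded spanning tree of $G$.*

*Proof.* We first show by induction on $j$ that the output of Connect$(j,Y)$ has two properties:

1. Its edges inside $K_j$ connect $K_j$.
2. Each $y\in Y$ lies on exactly one of its edges, and this edge ends in $K_j$.

A vertex $y\in Y$ lies on exactly one edge of $F$. Either this edge is returned, or $y$ is placed in exactly one set $Y_i$. This gives the second property. Every $Y_i$ meets $L_j$, so every $K_i$ is connected and attached to $L_j$. Each edge of $F_j$ is either returned or has both ends attached to a common $K_i$. This gives the first property. In particular, $(V,E')$ is connected, and the algorithm returns a spanning tree $T$.

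Within Connect$(j,Y)$, all edges meeting $K_i$ for a subindex $i$ come from Connect$(i,Y_i)$. Indeed, the ends of every other edge lie in $L_j\cup X_j$ or in other components of $G[K_j\setminus L_j]$. Descending through the recursion, we see that for every $j$, all edges of $E'$ meeting $K_j$ come from the call for $j$.

Now let $v\in L_j$ and consider that call. The edges of $E'$ at $v$ are those of $E(F)\cap E$ at $v$ and one edge for each subindex $i$ with $v\in Y_i$. At most
$$\deg_F(v)\le(c+2)+|Y|\le3c+3$$
of them arise from edges of $F$, and at most $2c$ arise from indices in $I_0$.

Every other edge $vu$ of $E'$ arises from an index $i\in I_1$ with $Y_i=\{v\}$. It is the only edge of $E'$ leaving $K_i$, and the root is not in $K_i$. Thus $u$ is a child of $v$ in $T$ and $T_u=K_i$. Its neighborhood $X_i$ is contained in
$$B(v):=\{v\}\cup X_j\cup\bigcup_{i\in I_1,\;f(i)=v}(X_i\cap L_j).$$
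Every set in the last union contains $v$, so Lemma 4 ii) gives $|B(v)|\le(2c+1)+(4c+1)=6c+2$. □

**Theorem 8.** *For every connected graph $G$, a spanning tree $T$ with $\rho(G,T)\le11\pi(G)+6$ can be computed in polynomial time.*

*Proof.* Algorithm 1 runs in polynomial time, since $m\le n$ and Connect is called once per index. As $\pi(G)$ is not known, we run it for $c=1,2,\dots$ and abort a run if a step of Lemma 4 or Lemma 5 fails to deliver the stated bounds. Proposition 7 uses $c\ge\pi(G)$ only through these bounds, so it holds for every completed run. The first completed run has $c\le\pi(G)\le n$. By Theorem 3 b), its tree has distortion at most $(6c+2)+(5c+3)+1=11c+6$. □

## 4 Lower bounds on the distortion

In this section we show that a large pair density forces a large distortion. We start with two configurations that a tree of small distortion has to avoid.

**Lemma 9.** *Let $T$ be a spanning tree of $G$ and let $\rho:=\rho(G,T)$.*

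*a) Let $S\subseteq V$ and let $P_1,\dots,P_p$ be disjoint connected sets in $G$. If one can mark two vertices in each $P_i$ such that the marked vertices lie in $2p$ different components of $T-S$, then $p\le(2\rho-1)|S|$.*

*b) Let $C_1,\dots,C_p$ be different components of $T-v$ for a vertex $v$. If there are distinct vertices $y_i\in N(C_i)$ outside $C_1\cup\dots\cup C_p$, then $p\le4\rho^2$.*

*Proof.* We may assume that $p\ge1$.

a) Give weight 1 to the marked vertices and weight 0 to all others. Then $W^*(G,w,p)\le2$, so $T$ has a connected partition into at most $p$ parts of weight at most $2\rho$. Suppose that $s\le|S|$ of these parts meet $S$. Every other part has weight at most 1. Hence $2p\le2\rho s+(p-s)$, and the bound follows.

b) Choose a neighbor $x_i\in C_i$ of $y_i$. Give weight 1 to all $x_i$ and $y_i$, and weight 0 to all other vertices. The edges $x_iy_i$ are disjoint, so $T$ again has a connected partition into at most $p$ parts of weight at most $2\rho$. At least $p-2\rho$ of the vertices $x_i$ lie outside the part of $v$. The part of such an $x_i$ is contained in $C_i$ and thus contains no $y_j$. Therefore at most $2\rho$ parts cover $y_1,\dots,y_p$, which gives $p\le4\rho^2$. □

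**Theorem 10.** *Every connected graph satisfies $\pi(G)<9\rho(G)^2$. Consequently, the tree of Theorem 8 has distortion less than $99\rho(G)^2+6$.*

*Proof.* Let $T$ attain $\rho:=\rho(G)$, and consider a paired family of components of $G-S$ with $S\ne\varnothing$. Every member is a union of components of $T-S$. By Lemma 9 a), at most $(2\rho-1)|S|$ members contain two or more of them. Fewer than $|S|$ of the other members have two or more edges of $T$ to $S$, since contracting these members in $T$ creates no cycle.

Every remaining member is a component of $T-v$ for some $v\in S$. Fix $v$ and let $\mathcal C_v$ be the set of these members. Choose a maximal collection of disjoint sets of the form $C\cup\{y\}\cup C'$, where $C\neq C'$ belong to $\mathcal C_v$ and $y\in N(C)\cap N(C')$. Let $p$ be their number and let $Y$ be the set of their middle vertices $y$. Lemma 9 a), applied with the set $\{v\}$, gives $p\le2\rho-1$.

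Among the members of $\mathcal C_v$ not used in this collection, at most $\binom p2$ have their chosen pair inside $Y$. Each of the others has a neighbor in $S\setminus Y$. By maximality these neighbors are distinct, so Lemma 9 b) allows at most $4\rho^2$ such members. Hence
$$|\mathcal C_v|\;\le\;2p+\binom p2+4\rho^2\;\le\;6\rho^2+\rho-1 .$$
Altogether, the family has at most $(6\rho^2+3\rho-1)|S|$ members. Rounding up, we obtain $\pi(G)<6\rho^2+3\rho\le9\rho^2$. □

The square in Theorem 10 is necessary. For a prime $q$, take a path whose $2q^2$ vertices are the points of $\mathbb F_q^2$ and one vertex $v_\ell$ for each non-vertical line $\ell$. For each such line and each pair of points on it, add a vertex adjacent to both points and to $v_\ell$. The added vertices form a paired family, so $\pi(G)\ge q(q-1)/4$. Now root the path at one end and attach each added vertex to its $v_\ell$. This tree is $(q+1,1)$-guarded, so $\rho(G)\le q+3$.

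For subdivisions, on the other hand, the linear bound of Theorem 8 has the right order.

**Proposition 11.** *If $G$ is a proper subdivision of a $d$-connected graph $H$, then $\rho(G)>d/8$.*

*Proof.* Let $T$ be a spanning tree of $G$ and let $h:=|V(H)|$. The edges of $H$ correspond to at least $dh/2$ paths of $G$, and at most $h-1$ of these lie entirely in $T$. Each of the other paths misses exactly one edge in $T$, since $T$ is connected. It therefore contains a nonempty segment of inner vertices that is a component of $T-v$ for one of its ends $v$. Some vertex $v$ receives $t>d/2-1$ such segments.

Let $p:=\min\{\lfloor t/2\rfloor,d-1\}$, so that $p+1>d/4$. Choose $2p$ of these paths at $v$ and divide their other ends into two sets of size $p$. As $H-v$ is $(d-1)$-connected, Menger's theorem joins the two sets by $p$ disjoint paths in $H-v$. Take the corresponding paths in $G$ and extend each at both ends by the interior of the chosen path to $v$. Lemma 9 a) with $S=\{v\}$ yields $\rho(G,T)\ge(p+1)/2>d/8$. □

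Together with Theorem 8, this determines the worst distortion among the subgraphs of any graph up to a constant factor.

**Corollary 12.**

*a) For every connected graph $G$, the maximum of $\rho(G')$ over its connected subgraphs $G'$ lies between $\sigma(G)/16$ and $11\sigma(G)+17$.*

*b) Let a class of graphs be closed under subgraphs. Then $\rho$ is bounded on its connected members if and only if, for some $t$, no member contains a subdivision of $K_t$.*

*c) The bounds in Table 1 hold.*

*Proof.*

a) The upper bound follows from Theorem 8, (1), and $\sigma(G')\le\sigma(G)$. For the lower bound we may assume $\sigma(G)\ge2$. By Mader's theorem [Die17, Theorem 1.4.3], a graph of average degree at least $4q$, with $q\in\mathbb N$, has a $(q+1)$-connected subgraph. Apply this with $q=\lfloor\sigma(G)/2\rfloor$ to a graph $H$ attaining $\sigma(G)$, and then use Proposition 11.

b) The supremum of $|E(H)|/|V(H)|$ over graphs without a subdivision of $K_t$ is $\Theta(t^2)$ [BT98; KS96]. Excluding such a subdivision therefore bounds $\sigma$, and hence $\rho$. Conversely, a subdivision of $K_t$ with $t\ge s+\binom s2$ contains a proper subdivision of $K_s$, whose distortion exceeds $(s-1)/8$.

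c) The supremum of $|E(H)|/|V(H)|$ is 3 for planar graphs and $t$ for treewidth at most $t$. It is $\Theta(t\sqrt{\log t})$ for graphs without a $K_t$ minor [Kos84; Tho84] and $\Theta(t^2)$ for graphs without a subdivision of $K_t$. These classes are closed under topological minors, so (1) and Theorem 8 give the upper bounds. They are also closed under subdividing edges, so a) gives the lower bounds. For the last row, use the second bound in (1) and a proper subdivision of $K_{\lfloor\sqrt n\rfloor}$ with $n$ vertices. □

We end this section with two other ways of choosing the tree.

The first is to minimize its degree, as suggested in [BES19]. For even $d\geq 2$, take a path $t_1\dots t_d$ and a vertex $s$ adjacent to all $t_i$, and attach $d$ leaves to every $t_i$. This graph is outerplanar and has $d^2+d+1$ vertices. In a spanning tree of degree at most $d+1$, each $t_i$ has exactly one edge besides those to its leaves. So the unique minimum degree spanning tree consists of the leaf edges and all edges $st_i$. Lemma 9 a), with $S=\{s\}$ and $P_i=\{t_{2i-1},t_{2i}\}$, shows that its distortion is at least $(d+2)/4$. In contrast, the path $st_1\dots t_d$ with the leaf edges, rooted at $s$, is $(1,1)$-guarded and has distortion at most 3.

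The second is to draw the tree at random, which does not avoid the $\Omega(\sqrt n)$ bound. Subdivide every edge of $K_{4q+1}$ once. In any spanning tree, all but $4q$ subdivision vertices are leaves. Hence, for any distribution of trees, there is an original vertex $v$ whose number $t$ of adjacent leaves has expectation greater than $2q-1$. Give weight 1 to the $4q$ neighbors of $v$ and weight 0 to all other vertices. Dividing the other original vertices into groups of four shows that $W^*(G,w,q)\le4$. In the tree, at most $q-1$ of the $t$ leaves can be separated from $v$. Thus $W^*(T,w,q)\ge t-q+1$, and the expected ratio exceeds $q/4=\Omega(\sqrt n)$.

## 5 The max-min objective

For $k\le n$, let $W_*(G,w,k)$ be the largest possible weight of the lightest part in a connected partition with exactly $k$ parts. For this objective, the loss of a tree can be described exactly.

**Proposition 13.** *Let $T$ be a spanning tree of $G$, and let $\beta$ be the largest number of components of $T[P]$ over all sets $P$ that are connected in $G$. Then $\beta$ is the least number with $W_*(G,w,k)\le\beta\,W_*(T,w,k)$ for all $w$ and $k$.*

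*Proof.* From each part $P$ of an optimal partition of $G$, keep the heaviest component of $T[P]$. Extending these sets to a connected partition of $T$ proves the inequality.

Conversely, let $P$ attain $\beta$. Give weight 1 to one vertex in each component of $T[P]$, weight 0 to the rest of $P$, and weight $\beta$ to every vertex outside $P$. For $k:=n-|P|+1$ we have $W_*(G,w,k)=\beta$. In a connected partition of $T$ with $k$ parts, some part is contained in $P$ and thus weighs at most 1. □

Consider the outerplanar graph consisting of a path and a vertex $s$ adjacent to all of it. Let $s$ have degree $d$ in $T$. Taking the path as $P$ gives $\beta\ge d$. At least half of the $n-1-d$ path vertices not adjacent to $s$ in $T$ form an independent set, and this set together with $s$ gives $\beta\ge(n+1-d)/2$. Hence every spanning tree loses a factor of at least $(n+1)/3$.

A restriction on the weights is therefore needed, as it is in [BES19]. The max-min scheme of that paper starts from a balanced partition into parts lighter than $w(V)/k$. Our tree preserves such partitions, so it is enough that one exists in $G$.

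**Corollary 14.** *Let $T$ be the tree of Theorem 8, let $a:=11\pi(G)+6$ and $\gamma\ge1$, and put $\lambda:=w(V)/(a\gamma k)$. If $G$ has a connected partition with all weights in $[\lambda,\gamma\lambda]$, then $W_*(G,w,k)\le a\gamma\,W_*(T,w,k)$.*

*Proof.* By Proposition 7 and Theorem 3 a), $T$ has a connected partition with all weights in $[\lambda,a\gamma\lambda]=[\lambda,w(V)/k]$. It has at least $k$ parts. Merging adjacent parts until $k$ remain gives $W_*(T,w,k)\ge\lambda$, whereas $W_*(G,w,k)\le w(V)/k=a\gamma\lambda$. □
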